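\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\ph}{\varphi}
\newcommand{\dt}{\partial_t}
\newcommand{\dtt}{\partial_{tt}}
\newcommand{\dn}{\partial_{\mathbf n}}
\newcommand{\Uad}{\mathcal U_{\rm ad}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cD}{\mathcal D}
\newcommand{\cO}{\mathcal O}
\begin{document}

\title{A short proof of the vanishing relaxation limit in the optimal
control of a viscous phase field tumor growth model}
\author{Claude}
\date{Autonomous unpublished manuscript}
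\maketitle

\begin{abstract}
\noindent
Colli, Rocca and Sprekels recently studied a control problem for a viscous
Cahn--Hilliard tumor growth model with an inertial term $\alpha\dtt\mu$.
The proliferation rate is constant, the potential is of regular or
logarithmic type, and a box-constrained control acts on the nutrient. They
proved that states, adjoint states, optimal controls and first-order
conditions converge as $\alpha\searrow0$, in suitable topologies and partly
along subsequences. We give a simpler proof of these results under the same
hypotheses. A change of unknown turns the adjoint system into one wave
equation and two heat equations that can be solved one after another. A
single Volterra inequality then gives existence, uniqueness and uniform
bounds for all $\alpha\in[0,1]$, the limit case included. The only result on
the model that we quote is the well-posedness of the state system, with
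regularity and separation, for fixed $\alpha$.
\end{abstract}

\section{Introduction}

Fix a smooth bounded domain $\Omega\subset\R^3$ and a time $T>0$. We write
$Q:=\Omega\times(0,T)$, $\Sigma:=\partial\Omega\times(0,T)$, and $\dn$ for
the outward normal derivative. This note concerns the following family of
problems, indexed by $\alpha\in[0,1]$.

\medskip\noindent
{\bf (CP$_\alpha$)}\quad Minimize
\begin{equation}\label{cost}
\cJ(\ph,u):=\frac{b_1}2\int_Q|\ph-\widehat\ph_Q|^2
+\frac{b_2}2\int_\Omega|\ph(T)-\widehat\ph_\Omega|^2
+\frac{b_3}2\int_Q|u|^2+\kappa\,\cG(u)
\end{equation}
over $u\in\Uad:=\{v\in L^\infty(Q):\underline u\le v\le\overline u
\text{ a.e.}\}$, where $(\mu,\ph,\sigma)$ solves
\begin{align}
&\alpha\dtt\mu+\dt\ph-\Delta\mu=P_0(\sigma+\chi(1-\ph)-\mu)-h(\ph)z
&&\text{in }Q,\label{ss1}\\
&\tau\dt\ph-\Delta\ph+F'(\ph)=\mu+\chi\sigma&&\text{in }Q,\\
&\dt\sigma-\Delta\sigma=-\chi\Delta\ph-P_0(\sigma+\chi(1-\ph)-\mu)+u
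&&\text{in }Q,\\
&\dn\mu=\dn\ph=\dn\sigma=0&&\text{on }\Sigma,\\
&\mu(0)=\mu^0,\quad\dt\mu(0)=\mu^1,\quad\ph(0)=\ph^0,\quad\sigma(0)=\sigma^0
&&\text{in }\Omega.\label{ss5}
\end{align}
For $\alpha=0$, no initial condition is imposed on $\mu$.

The system descends from the tumor model of \cite{HZO}. Its unknowns are the
chemical potential $\mu$, the phase variable $\ph$ and the nutrient
concentration $\sigma$. The constants $\tau$, $\chi$ and $P_0$ measure
viscosity, chemotaxis and proliferation, and $z$ is a prescribed drug supply.
The double-well potential $F$ may be, for example, $\frac14(1-s^2)^2$ or
$(1+s)\ln(1+s)+(1-s)\ln(1-s)-k_1s^2$.

The inertial term was studied for the viscous Cahn--Hilliard system by Colli
and Sprekels \cite{CS}, who treated the associated control problem and its
limit in \cite{CSc}. For the tumor model, Colli, Rocca and Sprekels obtained
well-posedness and the convergence of the states in \cite{CRS1}, and
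optimality conditions for fixed $\alpha>0$ in \cite{CRS2}. A vanishing
parabolic relaxation had been considered by Signori \cite{Sig}. The results
that we reprove are those of \cite{CRS3}. Under assumptions (A1)--(A6) below,
they describe the limit $\alpha\searrow0$ of the states, the optimal
controls, the adjoint states and the variational inequalities of
{\bf (CP$_\alpha$)}.

The central result is the convergence of the adjoint states $(p,q,r)$
\cite[Thm.~4.2]{CRS3}. Its proof starts from the solvability theorem of
\cite{CRS2} for $\alpha>0$ and derives two successive coupled energy
estimates, the second of which calls for a Galerkin scheme. A third energy
argument gives uniqueness for $\alpha=0$. We replace these four steps by one.
In terms of $w=\tau q+p$, the variable $p$ solves a wave equation whose source
is a linear combination of $w$ and $r$. The $H^2$ norm of $p(t)$ is
controlled, uniformly in $\alpha$, by one time derivative of this source. In
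turn, $r$ and $w$ solve heat equations, which supply that derivative at the
price of a \emph{time integral} of $\|p\|_{H^2}^2$. The loop therefore closes
in a Volterra inequality, without any cancellation between the equations.

The remaining steps also become short. The approximation of optimal controls
follows from the uniform convergence of the reduced costs. The optimality
conditions follow from an exact duality identity, so that the linearized
system and the Fr\'echet differentiability theory of \cite{CRS2} are not
needed. No result of \cite{CRS3} is used, and all estimates uniform in
$\alpha$ are proved here.

Several ingredients are borrowed. The combination $\tau q+p$ is customary for
viscous Cahn--Hilliard systems, and it serves in \cite{CRS3} for compactness
and for uniqueness at $\alpha=0$. The state estimate is due to \cite{CRS1},
and we derive it with the test functions used in \cite{CS,CSc}. The formula
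behind Lemma~\ref{wave} is classical in the theory of cosine functions
\cite{Fat}. Adapted cost functionals go back to Barbu \cite{Bar}, and the
duality identity is an instance of the averaged adjoint method \cite{Stu,LS}.
Our contribution is the successive solution of the adjoint equations,
uniformly on $0\le\alpha\le1$, and the shorter route that it opens.

Section~\ref{STATE} deals with the states and Section~\ref{OPT} with the
optimal controls. The main argument is in Section~\ref{ADJ}, and
Section~\ref{CONV} applies it to the optimality conditions. The letter $C$
stands for constants that depend on the data, but never on $\alpha\in[0,1]$,
$u\in\Uad$ or $t\in[0,T]$.

\section{Setting and convergence of the state variables}\label{STATE}

Put $H:=L^2(\Omega)$, with norm $\|\cdot\|$ and inner product
$(\cdot,\cdot)$, $V:=H^1(\Omega)$, and $W:=\{v\in H^2(\Omega):\dn v=0\}$. The
following hypotheses, which are those of \cite{CRS3}, are in force throughout.
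\begin{itemize}
\item[\bf(A1)] $\tau$, $\chi$ and $P_0$ are positive constants.
\item[\bf(A2)] $F=F_1+F_2$, where $F_2\in C^3(\R)$, $F_2'$ is Lipschitz, and
$F_1:\R\to[0,+\infty]$ is convex and lower semicontinuous with $F_1(0)=0$.
For some $-\infty\le r_-<0<r_+\le+\infty$, the function $F_1$ is $C^3$ on
$I:=(r_-,r_+)$, and $F_1'(s)\to\pm\infty$ as $s\to r_\pm$.
\item[\bf(A3)] $h\in C^2(\R)$ is bounded and nonnegative, $h$ and $h'$ are
Lipschitz, and $z\in H^1(0,T;H)\cap L^2(0,T;V)\cap L^\infty(Q)$.
\item[\bf(A4)] $\mu^0,\ph^0\in W$, $\mu^1\in V$,
$\sigma^0\in V\cap L^\infty(\Omega)$, and $\ph^0(\overline\Omega)\subset I$.
\item[\bf(A5)] $\underline u,\overline u\in L^\infty(Q)$ and
$\underline u\le\overline u$ a.e.
\item[\bf(A6)] $b_1,b_2,\kappa\ge0$, $b_3>0$, $\widehat\ph_Q\in L^2(Q)$,
$\widehat\ph_\Omega\in V$, and $\cG:L^2(Q)\to[0,+\infty)$ is convex and
continuous.
\end{itemize}
By (A2), the inclusion $\xi\in\partial F_1(s)$ means precisely that $s\in I$
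and $\xi=F_1'(s)$.

Let $A:=-\Delta+P_0$ with domain $W$, also regarded as a map $V\to V^*$. We
use the norms $\|v\|_V:=\|A^{1/2}v\|$ and $\|v\|_W:=\|Av\|$, and the spaces
\begin{gather*}
X:=W^{1,\infty}(0,T;H)\cap H^1(0,T;V)\cap L^\infty(0,T;W),\qquad
Y:=C^0([0,T];V)\cap C^0(\overline Q),\\
Z:=H^1(0,T;H)\cap L^\infty(0,T;V)\cap L^2(0,T;W)\subset C^0([0,T];V).
\end{gather*}
The embeddings $X\subset Y$ and $Z\subset C^0([0,T];H)\cap L^2(0,T;V)$ are
compact \cite[Sect.~8, Cor.~4]{Sim}. For $y\in Z$ we set
\[
\|y\|_{Z_t}^2:=\sup_{[0,t]}\|y\|_V^2+\int_0^t\bigl(\|\dt y\|^2+\|Ay\|^2\bigr).
\]
We need two standard facts on the heat equation. For fixed $\nu>0$, given
$f\in L^2(Q)$ and $y(0)\in V$, the equation $\dt y+\nu Ay=f$ has a unique
solution $y\in Z$, and
\begin{align}
\|y\|_{Z_t}^2&\le C\Bigl(\|y(0)\|_V^2+\int_0^t\|f\|^2\Bigr),\label{heat}\\
\|y\|_{L^\infty(Q)}&\le\|y(0)\|_{L^\infty(\Omega)}+C\|f\|_{L^\infty(0,T;H)}.
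\label{heatinf}
\end{align}
The first bound is obtained by squaring the equation. The second follows from
Duhamel's formula, since $e^{-tA}$ is a contraction in $L^\infty(\Omega)$ and
has norm at most $Ct^{-3/4}$ from $H$ to $L^\infty(\Omega)$.

A \emph{solution} of \eqref{ss1}--\eqref{ss5} is a triple
$(\mu,\ph,\sigma)\in L^\infty(0,T;V)\times X\times Z$ such that
$\alpha\mu\in H^2(0,T;V^*)\cap W^{1,\infty}(0,T;H)$, $\ph\in I$ a.e.,
$F_1'(\ph)\in L^\infty(0,T;H)$, and
\begin{align}
&\dtt(\alpha\mu)+\dt\ph+A\mu=P_0(\sigma+\chi(1-\ph))-h(\ph)z
\quad\text{in }V^*,\label{v1}\\
&\tau\dt\ph-\Delta\ph+F'(\ph)=\mu+\chi\sigma,\label{v2}\\
&\dt\sigma+A\sigma=\chi A\ph+P_0(\mu-\chi)+u,\label{v3}\\
&(\alpha\mu)(0)=\alpha\mu^0,\quad\dt(\alpha\mu)(0)=\alpha\mu^1,\quad
\ph(0)=\ph^0,\quad\sigma(0)=\sigma^0.\label{v4}
\end{align}
The next theorem is the quoted result. It makes {\bf (CP$_\alpha$)}
meaningful and contains no uniformity in $\alpha$. See
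\cite[Thms.~2.2 and~3.1]{CRS1} for $\alpha>0$ (restated in
\cite[Thms.~2.2 and~2.3]{CRS2}) and \cite[Rems.~4.2 and~4.4]{CRS1} for
$\alpha=0$.

\begin{theorem}[\cite{CRS1}]\label{known}
Assume {\rm(A1)--(A5)}. For each $\alpha\in[0,1]$ and $u\in\Uad$ there is
exactly one solution $\cS_\alpha(u)=(\mu,\ph,\sigma)$. It satisfies
$\ph(\overline Q)\subset I$, and $\mu\in H^1(0,T;V)$ if $\alpha>0$.
\end{theorem}

\begin{remark}
For $\alpha=0$ it is enough to know uniqueness among solutions with
$\mu\in L^\infty(0,T;W)$ and $\sigma,F_1'(\ph)\in L^\infty(Q)$, because every
solution has these properties. Indeed, the first follows from \eqref{v1} and
the second from \eqref{v3} and \eqref{heatinf}. Hence
$k:=\mu+\chi\sigma-F_2'(\ph)$ is bounded. Choose $\rho\in I$ with
$\rho\ge\ph^0$ and $F_1'(\rho)\ge k$. Testing \eqref{v2} by $(\ph-\rho)^+$
gives $\ph\le\rho$, and the lower bound is symmetric.
\end{remark}

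We write $\cS^2_\alpha(u)$ for the component $\ph$. With the weak star
topology of $L^\infty(Q)$ on $\Uad$, the parameter set
\[
\cK:=[0,1]\times\Uad
\]
is compact and metrizable. The following result contains
\cite[Thm.~2.3]{CRS3}.

\begin{theorem}\label{states}
Assume {\rm(A1)--(A5)}. For all $(\alpha,u)\in\cK$, the state
$(\mu,\ph,\sigma)=\cS_\alpha(u)$ satisfies
\begin{multline}\label{sbound}
\|\alpha\mu\|_{W^{2,\infty}(0,T;V^*)}+\|\sqrt\alpha\,\mu\|_{W^{1,\infty}(0,T;H)}
+\|\mu\|_{L^\infty(0,T;V)}\\
+\|\ph\|_X+\|\sigma\|_Z+\|F_1'(\ph)\|_{L^\infty(0,T;H)}\le C.
\end{multline}
If $(\alpha_n,u_n)\to(\alpha,u)$ in $\cK$ and
$(\mu_n,\ph_n,\sigma_n)=\cS_{\alpha_n}(u_n)$, then $\ph_n\to\ph$ strongly in
$Y$, and
\[
(\alpha_n\mu_n,\mu_n,\ph_n,\sigma_n,F_1'(\ph_n))\to
(\alpha\mu,\mu,\ph,\sigma,F_1'(\ph))
\]
weakly star in the respective spaces of \eqref{sbound}. If $\alpha=0$, then
also $\alpha_n\mu_n\to0$ strongly in $W^{1,\infty}(0,T;H)$.
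\end{theorem}

\begin{proof}
\emph{The bound for $\alpha>0$.} Denote the right-hand side of \eqref{v1} by
$f$, and put
\[
E:=\alpha\|\dt\mu\|^2+\|\mu\|_V^2+\tau\|\dt\ph\|^2+\|\ph\|^2+\|\sigma\|^2,
\qquad R(t):=1+\int_0^tE.
\]
Since $(-\Delta\ph,F_1'(\ph))=\int_\Omega F_1''(\ph)|\nabla\ph|^2\ge0$,
equation \eqref{v2} gives
\begin{equation}\label{e1}
\|\ph\|_W^2+\|F_1'(\ph)\|^2\le C(1+E)\quad\text{a.e. in }(0,T).
\end{equation}
Apply \eqref{heat} to \eqref{v3}, and note that
$\ph(t)=\ph^0+\int_0^t\dt\ph$ and, by (A3),
$|\dt f|\le C(|\dt\sigma|+|\dt\ph|+|\dt z|)$. This yields
\begin{equation}\label{e2}
\|\sigma\|_{Z_t}^2+\|\ph(t)\|^2+\|f(t)\|^2+\int_0^t\|\dt f\|^2\le CR(t).
\end{equation}
By Theorem~\ref{known}, \eqref{v2} can be differentiated in time in
$L^2(0,T;V^*)$, and both $\dt\mu$ and $\dt\ph$ lie in
$H^1(0,T;V^*)\cap L^2(0,T;V)$. Moreover,
$\tau\dt\ph(0)=\Delta\ph^0-F'(\ph^0)+\mu^0+\chi\sigma^0$ is a fixed element
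of $H$. Test the differentiated equation by $\dt\ph$ and \eqref{v1} by
$\dt\mu$. In the sum the terms $(\dt\mu,\dt\ph)$ cancel, and we get
\begin{align*}
&\frac12\Bigl[\alpha\|\dt\mu\|^2+\|\mu\|_V^2+\tau\|\dt\ph\|^2\Bigr]_0^t
+\int_0^t\|\nabla\dt\ph\|^2\\
&\quad=\bigl[(f,\mu)\bigr]_0^t-\int_0^t(\dt f,\mu)
+\int_0^t\bigl(\chi\dt\sigma-F''(\ph)\dt\ph,\dt\ph\bigr)
\le\frac14\|\mu(t)\|_V^2+CR(t),
\end{align*}
by \eqref{e2} and $F''\ge-C$. Together with \eqref{e2}, this shows that
$E(t)+\int_0^t\|\nabla\dt\ph\|^2\le CR(t)$. Gronwall's lemma gives $R\le C$.
Now \eqref{sbound} follows from \eqref{e1}, \eqref{e2} and, for
$\alpha\dtt\mu$, from \eqref{v1}.

\emph{Convergence.} Let $(\alpha_n,u_n)\to(\alpha,u)$ be a sequence along
which \eqref{sbound} holds. Every subsequence has a further subsequence that
converges weakly star in the stated spaces, with $\ph_n$ converging strongly
in $Y$ to some $\bar\ph$. Then $h(\ph_n)$ and $F_2'(\ph_n)$ converge
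uniformly. The weak limit of $F_1'(\ph_n)$ belongs to
$\partial F_1(\bar\ph)$ a.e., since a maximal monotone operator in $L^2(Q)$
is strongly-weakly closed. All other terms in \eqref{v1}--\eqref{v4} are
affine. So the limit is the unique solution $\cS_\alpha(u)$, and the whole
sequence converges. Taking $(\alpha_n,u_n)=(1/n,u)$ extends \eqref{sbound} to
$\alpha=0$, after which the argument applies to every sequence. The last
assertion follows from the bound on $\sqrt{\alpha_n}\,\mu_n$.
\end{proof}

Thus $(\alpha,u)\mapsto\cS_\alpha^2(u)$ is continuous from $\cK$ into the
open convex set
\[
\cO:=\{\ph\in Y:\ph(\overline Q)\subset I\}.
\]
In particular, since $\cK$ is compact, the values of all these phase
variables lie in a single compact subinterval of $I$.

\section{Optimal controls and their approximation}\label{OPT}

Let $\cJ_\alpha(u):=\cJ(\cS_\alpha^2(u),u)$, and let $j_\alpha(u)$ be the sum
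of the first two terms of \eqref{cost} at $\ph=\cS^2_\alpha(u)$. By
Theorem~\ref{states}, $(\alpha,u)\mapsto j_\alpha(u)$ is continuous on $\cK$,
hence uniformly continuous. The other two terms do not depend on $\alpha$ and
are convex and continuous on $L^2(Q)$. Therefore
$(\alpha,u)\mapsto\cJ_\alpha(u)$ is lower semicontinuous on $\cK$, and
\begin{equation}\label{eps}
\varepsilon_\alpha:=\sup_{u\in\Uad}|\cJ_\alpha(u)-\cJ_0(u)|\to0
\quad\text{as }\alpha\searrow0.
\end{equation}
Given an optimal control $u^*$ of {\bf (CP$_0$)}, the adapted problem is:

\medskip\noindent
{\bf (ACP$_\alpha$)}\quad Minimize
$\widetilde\cJ_\alpha(u):=\cJ_\alpha(u)+\frac12\|u-u^*\|_{L^2(Q)}^2$ over
$u\in\Uad$.

\medskip\noindent
The observations above and the next theorem cover \cite[Sect.~3]{CRS3}.

\begin{theorem}\label{controls}
Assume {\rm(A1)--(A6)}. Then {\bf (CP$_\alpha$)} and {\bf (ACP$_\alpha$)} are
solvable for every $\alpha\in[0,1]$, and the following holds.

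{\rm(i)} If $\alpha_n\to0$ and $u_n$ solves {\bf (CP$_{\alpha_n}$)}, then
every weak star cluster point of $\{u_n\}$ solves {\bf (CP$_0$)}.

{\rm(ii)} Let $u^*$ be any solution of {\bf (CP$_0$)}, and let $u_\alpha$ be
any solution of the associated problem {\bf (ACP$_\alpha$)}. Then
\[
\|u_\alpha-u^*\|_{L^2(Q)}^2\le4\varepsilon_\alpha,\qquad
|\widetilde\cJ_\alpha(u_\alpha)-\cJ_0(u^*)|\le\varepsilon_\alpha.
\]
In particular, as $\alpha\searrow0$, $u_\alpha\to u^*$ strongly in $L^2(Q)$
and $\cS_\alpha(u_\alpha)\to\cS_0(u^*)$ in the sense of
Theorem~\ref{states}.
\end{theorem}

\begin{proof}
Both functionals are lower semicontinuous on the compact set $\Uad$, so they
attain their minima. Let $m:=\min\cJ_0=\cJ_0(u^*)$ and $\theta\in\{0,1\}$. If
$u_\alpha$ minimizes $\cJ_\alpha+\frac\theta2\|\cdot-u^*\|_{L^2(Q)}^2$, then
\[
m-\varepsilon_\alpha+\tfrac\theta2\|u_\alpha-u^*\|_{L^2(Q)}^2
\le\cJ_\alpha(u_\alpha)+\tfrac\theta2\|u_\alpha-u^*\|_{L^2(Q)}^2
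\le\cJ_\alpha(u^*)\le m+\varepsilon_\alpha .
\]
For $\theta=1$ this gives (ii). For $\theta=0$ it gives
$\cJ_{\alpha_n}(u_n)\to m$, and (i) follows by lower semicontinuity on $\cK$.
\end{proof}

\section{Solvability and convergence of the adjoint system}\label{ADJ}

For $(\alpha,u)\in\cK$ and $\ph=\cS_\alpha^2(u)$, the adjoint system of both
control problems is
\begin{equation}\label{adj}
\begin{aligned}
&\alpha\dtt p-\Delta p=q-P_0(p-r),\\
&-\dt(\tau q+p)-\Delta q=-\chi\Delta r-F''(\ph)q-\chi P_0(p-r)\\
&\hspace{42mm}-h'(\ph)zp+b_1(\ph-\widehat\ph_Q),\\
&-\dt r-\Delta r=\chi q+P_0(p-r),\\
&(\tau q+p)(T)=b_2(\ph(T)-\widehat\ph_\Omega),\qquad r(T)=0,
\end{aligned}
\end{equation}
with homogeneous Neumann conditions, and with $p(T)=\dt p(T)=0$ if
$\alpha>0$. We treat it as a special case of the system
\begin{align}
&\dtt(\alpha p)+Ap=q+P_0r,&&(\alpha p)(T)=\dt(\alpha p)(T)=0,\label{a1}\\
&-\dt(\tau q+p)+Aq=\chi Ar+a_1q+a_2p+g,&&(\tau q+p)(T)=\gamma,\label{a2}\\
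&-\dt r+Ar=\chi q+P_0p,&&r(T)=0,\label{a3}
\end{align}
with arbitrary data
$d=(a_1,a_2,g,\gamma)\in\cD:=L^\infty(Q)^2\times L^2(Q)\times V$. Indeed,
\eqref{adj} corresponds to $d=D(\ph)$, where
\begin{equation}\label{defD}
D(\ph):=\bigl(P_0-F''(\ph),\ -\chi P_0-h'(\ph)z,\ b_1(\ph-\widehat\ph_Q),\
b_2(\ph(T)-\widehat\ph_\Omega)\bigr).
\end{equation}
The map $D:\cO\to\cD$ is continuous, because $F''$ and $h'$ are uniformly
continuous on compact subsets of $I$. Solutions are sought in the class
\begin{equation}\label{class}
p\in L^\infty(0,T;W),\qquad\alpha p\in W^{2,\infty}(0,T;H),\qquad
\tau q+p\in Z,\qquad r\in Z.
\end{equation}

The parameter $\alpha$ enters the estimates only through the following lemma,
in which $B:=A+1/\tau$.

\begin{lemma}\label{wave}
Let $\alpha\in[0,1]$ and $f\in H^1(0,T;H)$. There is a unique
$p\in L^\infty(0,T;W)$ with $\alpha p\in W^{2,\infty}(0,T;H)$ such that
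$\dtt(\alpha p)+Bp=f$ and $(\alpha p)(0)=\dt(\alpha p)(0)=0$. It satisfies
\[
\|p(t)\|_W+\|\dt(\sqrt\alpha\,p)(t)\|_V+\|\dtt(\alpha p)(t)\|
\le4\Bigl(\|f(0)\|+\int_0^t\|\dt f\|\Bigr).
\]
\end{lemma}

\begin{proof}
Note that $\|v\|_W\le\|Bv\|$ and $\|v\|_V\le\|B^{1/2}v\|$. If $\alpha=0$,
then $p=B^{-1}f$ and the claim is clear. If $\alpha>0$, put
$\Lambda:=(B/\alpha)^{1/2}$. In an eigenbasis of $B$ the problem splits into
scalar oscillators, so the only possible solution is
$p(t)=(\alpha\Lambda)^{-1}\int_0^t\sin((t-s)\Lambda)f(s)\,ds$. One
integration by parts in each mode gives
\begin{align*}
\alpha\dtt p(t)=f(t)-Bp(t)
&=\cos(t\Lambda)f(0)+\int_0^t\cos((t-s)\Lambda)\,\dt f(s)\,ds,\\
\sqrt\alpha\,B^{1/2}\dt p(t)
&=\sin(t\Lambda)f(0)+\int_0^t\sin((t-s)\Lambda)\,\dt f(s)\,ds.
\end{align*}
The operators $\cos(t\Lambda)$ and $\sin(t\Lambda)$ have norm at most $1$ in
$H$. This proves both the regularity and the estimate.
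\end{proof}

\begin{proposition}\label{linear}
Assume {\rm(A1)}.

{\rm(i)} For all $\alpha\in[0,1]$ and $d\in\cD$, the system
\eqref{a1}--\eqref{a3} has exactly one solution in the class \eqref{class}.
If $|a_1|,|a_2|\le M$, then
\begin{multline}\label{abound}
\|\alpha p\|_{W^{2,\infty}(0,T;H)}+\|\sqrt\alpha\,p\|_{W^{1,\infty}(0,T;V)}
+\|p\|_{L^\infty(0,T;W)}+\|q\|_{L^\infty(0,T;V)\cap L^2(0,T;W)}\\
+\|\tau q+p\|_Z+\|r\|_{Z\cap L^\infty(Q)}
\le C_M\bigl(\|g\|_{L^2(Q)}+\|\gamma\|_V\bigr),
\end{multline}
where $C_M$ depends on $M$ but not on $\alpha$.

{\rm(ii)} If $\alpha_n\to\alpha$ in $[0,1]$ and $d_n\to d$ in $\cD$, then the
corresponding solutions satisfy
\begin{equation}\label{aconv}
\begin{aligned}
\alpha_np_n&\to\alpha p&&\text{weakly star in }W^{2,\infty}(0,T;H),\\
&&&\text{and strongly in }W^{1,\infty}(0,T;V)\text{ if }\alpha=0,\\
p_n&\to p&&\text{weakly star in }L^\infty(0,T;W),\\
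q_n&\to q&&\text{weakly star in }L^\infty(0,T;V)\cap L^2(0,T;W),\\
\tau q_n+p_n&\to\tau q+p&&\text{weakly star in }Z,\\
r_n&\to r&&\text{weakly star in }Z\cap L^\infty(Q).
\end{aligned}
\end{equation}
The last two limits are also strong in $C^0([0,T];H)\cap L^2(0,T;V)$.
\end{proposition}

\begin{proof}
(i) Replace $t$ by $T-t$ and put $w:=\tau q+p$, so that $q=(w-p)/\tau$. The
system becomes
\begin{align}
\dtt(\alpha p)+Bp&=\tfrac1\tau w+P_0r,
&&(\alpha p)(0)=\dt(\alpha p)(0)=0,\label{b1}\\
\dt r+Ar&=\chi q+P_0p,&&r(0)=0,\label{b2}\\
\dt w+\tfrac1\tau Aw&=\tfrac1\tau Ap+\chi Ar+a_1q+a_2p+g,
&&w(0)=\gamma.\label{b3}
\end{align}
We solve these equations in the order written. Given
$(\bar w,\bar r)\in Z^2$, let $p$ solve \eqref{b1} with the source
$\bar w/\tau+P_0\bar r$, and set $q:=(\bar w-p)/\tau$. Next let $r$ solve
\eqref{b2}, and with this $r$ let $w$ solve \eqref{b3}. This defines an
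affine map $\Phi:(\bar w,\bar r)\mapsto(w,r)$ of $Z^2$ into itself, whose
fixed points correspond exactly to the solutions in the class \eqref{class}.

Put $N(t):=\|w\|_{Z_t}^2+\|r\|_{Z_t}^2$, and define $\bar N(t)$ in the same
way from $(\bar w,\bar r)$. Lemma~\ref{wave} gives
\[
\|Ap(t)\|^2+\|q(t)\|^2\le C\bar N(t).
\]
Hence \eqref{heat}, applied to \eqref{b2}, gives
$\|r\|_{Z_t}^2\le C\int_0^t\bar N$. This bounds $\int_0^t\|Ar\|^2$, so we can
apply \eqref{heat} to \eqref{b3} as well. The result is
\begin{equation}\label{volterra}
N(t)\le C_M\Bigl(\|g\|_{L^2(Q)}^2+\|\gamma\|_V^2+\int_0^t\bar N(s)\,ds\Bigr),
\qquad0\le t\le T.
\end{equation}
The linear part $L$ of $\Phi$ satisfies \eqref{volterra} with $g=0$ and
$\gamma=0$. By iteration, the operator norm of $L^k$ is at most
$((C_MT)^k/k!)^{1/2}$, so $\Phi$ has exactly one fixed point. At the fixed
point $N=\bar N$, and Gronwall's lemma bounds $w$ and $r$ in $Z$ as claimed.
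The bounds on $p$ then follow from Lemma~\ref{wave}, the bound on $q$ from
$q=(w-p)/\tau$, and the $L^\infty$ bound on $r$ from \eqref{heatinf} and
\eqref{b2}.

(ii) By \eqref{abound}, every subsequence has a further subsequence with weak
star limits as in \eqref{aconv}. The system is linear and its data converge
strongly, so the limit solves \eqref{a1}--\eqref{a3} for $(\alpha,d)$. The
terminal conditions are preserved because $\alpha_np_n$ converges weakly in
$H^2(0,T;H)$, and $\tau q_n+p_n$ and $r_n$ converge weakly in $H^1(0,T;H)$.
By uniqueness, the whole sequence converges. The strong limits come from the
compact embedding of $Z$ and from the bound on $\sqrt{\alpha_n}\,p_n$.
\end{proof}

The main theorem is now immediate.

\begin{theorem}\label{main}
Assume {\rm(A1)--(A6)}. For each $(\alpha,u)\in\cK$, the adjoint system
\eqref{adj} has exactly one solution in the class \eqref{class}, and the
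left-hand side of \eqref{abound} is bounded uniformly on $\cK$. Let
$\alpha_n\searrow0$ in $(0,1]$, and let $u_n\in\Uad$ converge to $u$ weakly
star in $L^\infty(Q)$. Then the whole sequence of adjoint states for
$(\alpha_n,u_n)$ converges to the adjoint state for $(0,u)$, in all the
senses listed in Proposition~\ref{linear}\,{\rm(ii)}.
\end{theorem}

\begin{proof}
By Theorem~\ref{states}, the map $(\alpha,u)\mapsto D(\cS_\alpha^2(u))$ is
continuous from $\cK$ into $\cD$. It is bounded because $\cK$ is compact.
Apply Proposition~\ref{linear}.
\end{proof}

Theorem~\ref{main} contains Lemma~4.1, Theorem~4.2 and Remark~4.3 of
\cite{CRS3}. The bound on $\int_QF_1''(\ph)|q|^2$ stated in that lemma is
included, since $F_1''(\ph)$ is bounded uniformly on $\cK$.

\section{First-order necessary conditions and their limit}\label{CONV}

Proposition~\ref{linear} allows arbitrary bounded coefficients. For this
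reason it also yields the derivative of the cost, for $\alpha>0$ and
$\alpha=0$ alike.

\begin{lemma}\label{deriv}
Assume {\rm(A1)--(A6)}. Let $(\alpha,u)\in\cK$ have the adjoint state
$(p,q,r)$. Then
\[
\lim_{s\searrow0}\frac{j_\alpha(u+s(v-u))-j_\alpha(u)}s=\int_Qr\,(v-u)
\quad\text{for all }v\in\Uad.
\]
\end{lemma}

\begin{proof}
For $s\in(0,1]$ put $u_s:=u+s(v-u)$, $\ph:=\cS_\alpha^2(u)$ and
$(\eta,\psi,\zeta):=\cS_\alpha(u_s)-\cS_\alpha(u)$. As $\cO$ is convex, we
can form the averaged data
\[
d_s=(a_1,a_2,g,\gamma):=\int_0^1D(\ph+\rho\psi)\,d\rho .
\]
By the fundamental theorem of calculus,
$j_\alpha(u_s)-j_\alpha(u)=\int_Qg\psi+(\gamma,\psi(T))$, and
\begin{align*}
\dtt(\alpha\eta)+\dt\psi+A\eta&=P_0\zeta+a_2\psi,\\
\tau\dt\psi+A\psi&=a_1\psi+\eta+\chi\zeta,\\
\dt\zeta+A\zeta&=\chi A\psi+P_0\eta+s(v-u),
\end{align*}
with zero initial data. Let $(p_s,q_s,r_s)$ solve \eqref{a1}--\eqref{a3} for
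$(\alpha,d_s)$. Test the three equations by $p_s$, $q_s$ and $r_s$, add, and
integrate by parts. This is legitimate: $\dt\psi$ is paired with
$\tau q_s+p_s\in Z$, and for $\alpha>0$ we have
$p_s\in W^{2,\infty}(0,T;H)\cap W^{1,\infty}(0,T;V)$. The terms with $\eta$
vanish by \eqref{a1}, and those with $\zeta$ by \eqref{a3}. By \eqref{a2},
the terms with $\psi$ add up to $\int_Qg\psi+(\gamma,\psi(T))$. Therefore
\[
j_\alpha(u_s)-j_\alpha(u)=s\int_Qr_s\,(v-u).
\]
As $s\searrow0$, Theorem~\ref{states} gives $\psi\to0$ in $Y$, so
$d_s\to D(\ph)$ in $\cD$. Hence $r_s\to r$ in $L^2(Q)$ by
Proposition~\ref{linear}\,(ii).
\end{proof}

We use three facts about the continuous convex functional $\cG$
\cite[Chap.~I]{ET}. It is locally Lipschitz, its subdifferential is nowhere
empty, and $\partial(\kappa\cG+\Psi)=\kappa\,\partial\cG+\partial\Psi$ for
every proper, convex and lower semicontinuous $\Psi$ on $L^2(Q)$. The last
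theorem gives the conclusions of \cite[Sect.~5]{CRS3}.

\begin{theorem}\label{vi}
Assume {\rm(A1)--(A6)}, and let $u^*$ be any solution of {\bf (CP$_0$)}, with
adjoint state $(p^*,q^*,r^*)$.

{\rm(i)} Let $\alpha\in[0,1]$. Let $u$ solve {\bf (CP$_\alpha$)}, in which
case $\theta:=0$, or {\bf (ACP$_\alpha$)}, in which case $\theta:=1$. If
$(p,q,r)$ is its adjoint state, then some $\lambda\in\partial\cG(u)$
satisfies
\begin{equation}\label{VI}
\int_Q\bigl(r+\kappa\lambda+b_3u+\theta(u-u^*)\bigr)(v-u)\ge0
\quad\text{for all }v\in\Uad.
\end{equation}

{\rm(ii)} Let $\alpha_n\searrow0$ in $(0,1]$, let $u_n$ solve
{\bf (ACP$_{\alpha_n}$)}, and let $\lambda_n$ be a multiplier as in {\rm(i)}.
Then $u_n\to u^*$ strongly in $L^2(Q)$, and the states and adjoint states
converge as in Theorems~\ref{states} and~\ref{main}. Along a subsequence,
$\lambda_n$ converges weakly in $L^2(Q)$ to some
$\lambda^*\in\partial\cG(u^*)$, and for each $v$ the left-hand side of
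\eqref{VI} converges to that of the limit inequality
\begin{equation}\label{VI0}
\int_Q\bigl(r^*+\kappa\lambda^*+b_3u^*\bigr)(v-u^*)\ge0
\quad\text{for all }v\in\Uad.
\end{equation}
\end{theorem}

\begin{proof}
(i) Put $\ell:=r+b_3u+\theta(u-u^*)$. Compare the cost of $u$ with that of
$u+s(v-u)$, use the convexity of $\cG$, divide by $s$, and let
$s\searrow0$. By Lemma~\ref{deriv},
\[
\int_Q\ell\,(v-u)+\kappa\bigl(\cG(v)-\cG(u)\bigr)\ge0
\quad\text{for all }v\in\Uad.
\]
So $u$ minimizes $\kappa\cG+\Psi$, where $\Psi(v):=\int_Q\ell v$ on $\Uad$
and $\Psi:=+\infty$ elsewhere. The sum rule provides
$\lambda\in\partial\cG(u)$ with $-\kappa\lambda\in\partial\Psi(u)$, which is
\eqref{VI}.

(ii) The convergence of controls, states and adjoint states is given by
Theorems~\ref{controls} and~\ref{main}. Since $\cG$ is Lipschitz near $u^*$,
the sequence $\{\lambda_n\}$ is bounded in $L^2(Q)$, and a subsequence has a
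weak limit $\lambda^*$. Both $u_n$ and $r_n$ converge strongly in $L^2(Q)$.
We may therefore pass to the limit in
$\cG(v)\ge\cG(u_n)+\int_Q\lambda_n(v-u_n)$, $v\in L^2(Q)$, and in \eqref{VI}.
The first limit gives $\lambda^*\in\partial\cG(u^*)$, and the second gives
\eqref{VI0}.
\end{proof}

\begin{remark}
As usual for box constraints, \eqref{VI0} is equivalent to
\[
u^*=\max\bigl\{\underline u,\min\{\overline u,-(r^*+\kappa\lambda^*)/b_3\}\bigr\}
\quad\text{a.e. in }Q.
\]
This necessary condition is already the case $\alpha=\theta=0$ of
Theorem~\ref{vi}\,(i). The adapted problems are thus needed only for the
approximation statement.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Bar} V. Barbu, Necessary conditions for nonconvex distributed
control problems governed by elliptic variational inequalities,
\emph{J. Math. Anal. Appl.} {\bf 80} (1981), 566--597.

\bibitem{CRS1} P. Colli, E. Rocca, J. Sprekels, On the hyperbolic relaxation
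of the chemical potential in a phase field tumor growth model,
arXiv:2511.21489 (2025); WIAS Preprint 3234.

\bibitem{CRS2} P. Colli, E. Rocca, J. Sprekels, Optimal control of a tumor
growth model with hyperbolic relaxation of the chemical potential,
arXiv:2603.14960 (2026).

\bibitem{CRS3} P. Colli, E. Rocca, J. Sprekels, Asymptotic analysis of an
optimal control problem for a phase field tumor growth model with hyperbolic
relaxation of the chemical potential, arXiv:2610.04380 (2026).

\bibitem{CS} P. Colli, J. Sprekels, Hyperbolic relaxation of the chemical
potential in the viscous Cahn--Hilliard equation, arXiv:2408.16332 (2024).

\bibitem{CSc} P. Colli, J. Sprekels, On the optimal control of viscous
Cahn--Hilliard systems with hyperbolic relaxation of the chemical potential,
arXiv:2503.15444 (2025).

\bibitem{ET} I. Ekeland, R. Temam, \emph{Convex Analysis and Variational
Problems}, North-Holland, Amsterdam, 1976.

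\bibitem{Fat} H. O. Fattorini, \emph{Second Order Linear Differential
Equations in Banach Spaces}, North-Holland, Amsterdam, 1985.

\bibitem{HZO} A. Hawkins-Daarud, K. G. van der Zee, J. T. Oden, Numerical
simulation of a thermodynamically consistent four-species tumor growth model,
\emph{Int. J. Numer. Methods Biomed. Eng.} {\bf 28} (2012), 3--24.

\bibitem{LS} A. Laurain, K. Sturm, Distributed shape derivative via averaged
adjoint method and applications, \emph{ESAIM Math. Model. Numer. Anal.}
{\bf 50} (2016), 1241--1267.

\bibitem{Sig} A. Signori, Vanishing parameter for an optimal control problem
modeling tumor growth, arXiv:1903.04930 (2019).

\bibitem{Sim} J. Simon, Compact sets in the space $L^p(0,T;B)$,
\emph{Ann. Mat. Pura Appl. (4)} {\bf 146} (1987), 65--96.

\bibitem{Stu} K. Sturm, Minimax Lagrangian approach to the differentiability
of nonlinear PDE constrained shape functions without saddle point assumption,
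\emph{SIAM J. Control Optim.} {\bf 53} (2015), 2017--2039.

\end{thebibliography}

\end{document}
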